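# Anytime Feasibility and Violation Robustness of the DanyRA Algorithm: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DanyRA algorithm of Wu, Zhu, Chen and Guan solves distributed resource allocation problems (DRAPs) with a coupled inequality constraint. Their main theorem asserts convergence, recovery of feasibility by an explicit deadline, and preservation of feasibility. This paper gives a short, self-contained proof. The algorithm is a projected primal-dual iteration followed by a stable linear filter, and the distance from that iteration to any KKT pair never increases. The theorem as printed is false in two respects: its stepsize conditions allow divergence, and its accuracy bound fails for large buffers. We give a counterexample to each and prove the theorem with one added stepsize inequality and a sharp accuracy bound. The added inequality is automatic when the smallest singular value of the coupling matrix is at most $\sqrt2$. The recovery and feasibility conclusions are unchanged.

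*Key words:* Distributed optimization; anytime feasibility; primal-dual method; cocoercivity; Fejér monotonicity.

## 1 Introduction

In a distributed resource allocation problem (DRAP), agents minimize a sum of private costs under a shared budget. A real-time system may have to act on an iterate long before the iteration has converged. Feasible iterates should therefore stay feasible, and a violation caused by a disturbance should disappear by a known deadline.

Wu, Zhu, Chen and Guan [1] designed the DanyRA algorithm for this purpose and stated these guarantees, together with convergence, as their Theorem 1. Their proof uses a six-term Lyapunov function, a seven-term difference inequality and eleven bounds on the parameters. Most of this machinery turns out to be unnecessary.

### 1.1 Related works

Safe gradient flows built from control barrier functions were introduced in [2] and made distributed in [3]. A violation-free method based on local convex subproblems is given in [4]. DanyRA combines a barrier-type correction with a multiplier update motivated by the feedback viewpoint of [5]. We know of no proof of its guarantees other than the one in [1].

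Our tools are standard. Cocoercivity and monotone distances to the solution set underlie the primal-dual methods of Condat [6] and Vũ [7], and the passage to convergence of the iterates is Opial's argument [8]. The closest analyses are those of Xu [9], for linearized augmented Lagrangian methods, and of Alghunaim and Sayed [10], who weight the dual error by the ratio of the stepsizes. The multiplier updates in [9,10] lack the stationarity feedback of DanyRA, so those results do not apply to it.

Three ingredients come from [1] itself: the distance (9), which appears there as an intermediate quantity; the comparison of two KKT systems; and the summed recursion behind the feasibility claims.

### 1.2 Contribution

This paper makes three contributions.

1) We show that the distance (9) is already nonincreasing. The primal, auxiliary and slack updates are treated as one projected step, and the stationarity feedback is absorbed by completing a square. Strong convexity plays no role in this estimate.

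2) We remove the barrier correction from the Lyapunov analysis. It never feeds back into the primal-dual iteration, so one linear recursion handles it. Three stepsize inequalities then suffice, and every barrier gain $\gamma\in(0,1)$ is allowed.

3) We show that [1, Theorem 1] cannot be proved exactly as printed, and we correct it. The corrected theorem covers every parameter choice for which the estimates of [1] are valid. It yields the printed accuracy bound on the largest range of buffers where that bound can hold in general.

Sections 2 and 3 recall the problem and the algorithm. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the appendices.

*Notations:* Bold vectors stack the agents' vectors, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The relations $\preccurlyeq$, $\succcurlyeq$ and the operation $\max$ act entrywise. The largest and the smallest nonzero singular values of $X$ are $\bar\sigma_X$ and $\underline\sigma_X$, and $\kappa_X=\bar\sigma_X/\underline\sigma_X$. The projection onto a closed convex set $\Omega$ is $P_\Omega$.

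## 2 Problem Formulation

The DRAP with $n$ agents is

$$
\min_{\mathbf x}\ f(\mathbf x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^nA_ix_i\preccurlyeq\sum_{i=1}^nd_i. \tag{1}
$$

Each $f_i:\mathbb R^p\to\mathbb R$ is convex and differentiable, each $A_i\in\mathbb R^{m\times p}$ has full row rank, and an optimal solution $\mathbf x^\star$ exists. The agents communicate over a weighted graph with Laplacian $\mathcal L$.

**Assumption 1.** The graph is undirected and connected, with a symmetric, doubly stochastic weight matrix.

Put $\mathbf A=\mathrm{blkdiag}(A_1,\dots,A_n)$ and $\mathbf L=\mathcal L\otimes I_m$. We use Assumption 1 only through the facts that $\mathbf L$ is symmetric and has range $\{\mathbf v:\sum_iv_i=0\}$.

## 3 Algorithm Development

In this section we recall the algorithm and split it into two parts. DanyRA maintains a decision $\mathbf x_k$, a virtual decision $\mathbf x'_k$, an auxiliary variable $\mathbf y_k$, a slack $\boldsymbol\delta_k$ and a multiplier $\boldsymbol\lambda_k$. Define the constraint and stationarity residuals

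$$
\mathbf r_k=\mathbf A\mathbf x'_k+\mathbf L\mathbf y_k+\boldsymbol\delta_k-\mathbf d,\qquad 
\mathbf s_k=\nabla f(\mathbf x'_k)+\mathbf A^\intercal\boldsymbol\lambda_k .
$$

With stepsizes $\alpha,\beta,\eta>0$, gain $\gamma\in(0,1)$ and buffer $\omega\ge0$, Algorithm 1 of [1] reads

$$
\begin{aligned}
\mathbf x'_{k+1}&=\mathbf x'_k-\alpha(\mathbf s_k+\mathbf A^\intercal\mathbf r_k), &&\text{(2a)}\\
\mathbf y_{k+1}&=\mathbf y_k-\alpha\mathbf L(\mathbf r_k+\boldsymbol\lambda_k), &&\text{(2b)}\\
\boldsymbol\delta_{k+1}&=\max\{\boldsymbol\delta_k-\alpha(\mathbf r_k+\boldsymbol\lambda_k),\ \omega\mathbf 1\}, &&\text{(2c)}\\
\boldsymbol\lambda_{k+1}&=\boldsymbol\lambda_k+\beta(\mathbf r_{k+1}-\eta\mathbf A\mathbf s_k). &&\text{(2d)}
\end{aligned}
$$

The decision $\mathbf x_{k+1}$ is then the point nearest to $\mathbf x'_{k+1}$ that satisfies

$$
\mathbf A\mathbf x_{k+1}=\mathbf A\mathbf x_k-\gamma(\mathbf A\mathbf x_k+\mathbf L\mathbf y_{k+1}+\boldsymbol\delta_{k+1}-\mathbf d)+(1-\gamma)(\boldsymbol\delta_k-\boldsymbol\delta_{k+1}). \tag{2e}
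$$

In [1] the iteration starts from $\mathbf y_0=\boldsymbol\delta_0=0$. We allow any initial state.

The first part, (2a)–(2d), does not involve $\mathbf x_k$. Set

$$
\mathbf u=(\mathbf x',\mathbf y,\boldsymbol\delta),\quad \mathbf B=[\mathbf A\ \ \mathbf L\ \ I],\quad F(\mathbf u)=f(\mathbf x'),\quad \Omega_\omega=\{\mathbf u:\boldsymbol\delta\succcurlyeq\omega\mathbf 1\}.
$$

Then $\mathbf r_k=\mathbf B\mathbf u_k-\mathbf d$, and (2a)–(2c) form the single step

$$
\mathbf u_{k+1}=P_{\Omega_\omega}\big(\mathbf u_k-\alpha[\nabla F(\mathbf u_k)+\mathbf B^\intercal(\boldsymbol\lambda_k+\mathbf r_k)]\big). \tag{3}
$$

The second part is a linear filter. With $\mathbf q_k=\mathbf A\mathbf x_k+\boldsymbol\delta_k-\mathbf d$, relation (2e) and the nearest-point rule give

$$
\mathbf q_{k+1}=(1-\gamma)\mathbf q_k-\gamma\mathbf L\mathbf y_{k+1},\qquad \mathbf x_{k+1}-\mathbf x'_{k+1}\in\operatorname{range}\mathbf A^\intercal. \tag{4}
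$$

The first part addresses the buffered problem

$$
\min_{\mathbf u\in\Omega_\omega}F(\mathbf u)\qquad\text{s.t.}\quad\mathbf B\mathbf u=\mathbf d. \tag{5}
$$

We call $(\hat{\mathbf u},\hat{\boldsymbol\lambda})$, with $\hat{\mathbf u}=(\hat{\mathbf x},\hat{\mathbf y},\hat{\boldsymbol\delta})\in\Omega_\omega$, a *KKT pair* if

$$
\mathbf B\hat{\mathbf u}=\mathbf d,\qquad\langle\nabla F(\hat{\mathbf u})+\mathbf B^\intercal\hat{\boldsymbol\lambda},\ \mathbf u-\hat{\mathbf u}\rangle\ge0\quad\forall\mathbf u\in\Omega_\omega. \tag{6}
$$

The first block of $\mathbf u$ is unconstrained, so (6) implies $\nabla f(\hat{\mathbf x})+\mathbf A^\intercal\hat{\boldsymbol\lambda}=0$.

The reference points in [1] are fixed points of the algorithm, and these are KKT pairs. Indeed, at a fixed point (2a) and (2d) give $(I+\eta\mathbf A^\intercal\mathbf A)\mathbf s=0$. Hence $\mathbf s=0$ and $\mathbf r=0$, and (3) reduces to (6).

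## 4 Convergence Analysis

In this section we state the main theorem and then compare it with the printed one. The assumptions on the costs are those of [1].

**Assumption 2.** Every $\nabla f_i$ is $\ell$-Lipschitz.

**Assumption 3.** There is $\mu>0$ with $\langle\nabla f_i(x)-\nabla f_i(x_i^\star),x-x_i^\star\rangle\ge\mu\|x-x_i^\star\|^2$ for all $i$ and $x$.

A convex function with an $\ell$-Lipschitz gradient satisfies the cocoercivity inequality [11, Theorem 2.1.5]

$$
\|\nabla f(\mathbf v)-\nabla f(\mathbf w)\|^2\le\ell\,\langle\nabla f(\mathbf v)-\nabla f(\mathbf w),\mathbf v-\mathbf w\rangle\qquad\forall\,\mathbf v,\mathbf w. \tag{7}
$$

### 4.1 Convergence and Feasibility of DanyRA Algorithm

We first locate the KKT pairs.

*Proposition 1:* Under Assumptions 1–3, a KKT pair exists for every $\omega\ge0$, and every KKT pair satisfies

$$
\|\hat{\mathbf x}-\mathbf x^\star\|^2\le\frac{\ell\,nm\,\omega^2}{\mu\,\underline\sigma_{\mathbf A}^2}. \tag{8}
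$$

*Proof:* See Appendix A. ∎

For a KKT pair, define the squared distance

$$
W_k=\|\mathbf u_k-\hat{\mathbf u}\|^2+\frac\alpha\beta\|\boldsymbol\lambda_k-\hat{\boldsymbol\lambda}\|^2. \tag{9}
$$

Our stepsize conditions are

$$
\begin{aligned}
\theta:=\alpha(2\bar\sigma_{\mathbf A}^2+\bar\sigma_{\mathcal L}^2+1)&<1, &&\text{(10a)}\\
2\alpha+\eta&\le2/\ell, &&\text{(10b)}\\
\beta(1+\eta\bar\sigma_{\mathbf A}^2)&\le1. &&\text{(10c)}
\end{aligned}
$$

*Lemma 1:* Under Assumptions 1–2 and conditions (10), for every KKT pair and every $k\ge0$,

$$
W_{k+1}\le W_k-\frac{1-\theta}2\|\mathbf u_{k+1}-\mathbf u_k\|^2-\alpha\|\mathbf r_k\|^2. \tag{11}
$$

*Proof:* See Appendix B. ∎

*Theorem 1:* Under Assumptions 1–3 and conditions (10), the following hold for every $\gamma\in(0,1)$.

i) The sequence $\mathbf x_k$ converges to the first block $\hat{\mathbf x}$ of a KKT pair, and

$$
\lim_{k\to\infty}\|\mathbf x_k-\mathbf x^\star\|^2\le\frac{\ell\,nm\,\omega^2}{\mu\,\underline\sigma_{\mathbf A}^2}.
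$$

In particular, $\mathbf x_k\to\mathbf x^\star$ when $\omega=0$.

ii) Let $\omega>0$ and $k_0\ge1$, and put $C^{vio}_{k_0}=\|\max\{\sum_i(A_ix_{i,k_0}-d_i),0\}\|_\infty$. For any KKT pair, let $C=\sqrt n(\|\hat{\boldsymbol\delta}\|+\sqrt{W_0})$. Then $\mathbf x_{k_0+t}$ is feasible for (1) for every integer $t\ge0$ with

$$
t\ge\frac{\ln\big(n\omega/(C^{vio}_{k_0}+C)\big)}{\ln(1-\gamma)}. \tag{12}
$$

iii) If $\sum_i(A_ix_{i,k_0}+\delta_{i,k_0}-d_i)\preccurlyeq\frac{n\omega}{1-\gamma}\mathbf 1$ for some $k_0\ge1$, then $\mathbf x_{k_0+t}$ is feasible for (1) for all $t\ge1$.

*Proof:* See Appendix C. ∎

*Remark 1:* Since (2a)–(2d) never read $\mathbf x_k$, the proof also covers disturbances of the decision. Statements ii) and iii) hold after arbitrary changes to $\mathbf x_k$ at times $k\le k_0$, and i) holds after finitely many such changes.

### 4.2 Comparison with the Original Statement

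With $c=(1-\gamma)^2(1-3\beta)/(2\gamma^2)$, the conditions of [1, Theorem 1] are

$$
\begin{gathered}
\alpha<\min\Big\{\tfrac1{6\bar\sigma_{\mathbf A}^2(1+3c)},\ \tfrac1{3\bar\sigma_{\mathcal L}^2(1+4c)},\ \tfrac1{6(1+3c)},\ \tfrac{2\mu-\eta\ell^2(3\beta\eta+1)}{2\ell^2},\ 2\eta(\underline\sigma_{\mathbf A}^2-3\beta\eta\bar\sigma_{\mathbf A}^2),\ 1-3\beta\Big\},\\
\beta<\min\Big\{\tfrac13,\ \tfrac1{3\eta}\big(\tfrac{2\mu}{\eta\ell^2}-1\big),\ \tfrac1{3\eta\kappa_{\mathbf A}^2}\Big\},\qquad\eta<\tfrac{2\mu}{\ell^2},\qquad1-\tfrac1{2\kappa_{\mathbf A}}<\gamma<1 .
\end{gathered} \tag{13}
$$

*Stepsizes.* The first three bounds on $\alpha$ give $\theta<\frac13+\frac13+\frac16$, so (10a) holds. The fourth gives $2\alpha+\eta<2\mu/\ell^2\le2/\ell$, so (10b) holds. Thus (10c) is the only added hypothesis. The bounds on $\beta$ give

$$
\beta(1+\eta\bar\sigma_{\mathbf A}^2)<(1+\underline\sigma_{\mathbf A}^2)/3,
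$$

so (10c) also follows from (13) whenever $\underline\sigma_{\mathbf A}\le\sqrt2$. This includes the matrices used in the experiments of [1], for which $\underline\sigma_{\mathbf A}\le1$.

In general some added hypothesis is necessary, as Example 1 shows. The reason is that the estimate of $\|\boldsymbol\lambda_{k+1}-\boldsymbol\lambda_k\|^2$ in [1, Appendix D] omits a factor $\bar\sigma_{\mathbf A}^2$ from two terms. The omission is harmless when $\bar\sigma_{\mathbf A}\le1$, a case we have just covered. Once the factor is restored, that argument requires $3\beta\eta\bar\sigma_{\mathbf A}^4<\underline\sigma_{\mathbf A}^2$, which together with $\beta<1/3$ implies (10c).

*Accuracy.* The bound printed in [1] is

$$
\lim_{k\to\infty}\|\mathbf x_k-\mathbf x^\star\|^2\le\frac{\ell\sqrt n\,\omega}{\mu\,\underline\sigma_{\mathbf A}}. \tag{14}
$$

Statement i) implies (14) whenever $m\sqrt n\,\omega\le\underline\sigma_{\mathbf A}$. For every larger $\omega$, Example 2 violates (14).

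*Feasibility.* The deadline in [1], which is finite only for $\omega>0$, is (12) with $C$ replaced by $C_\delta=\sqrt n(\|\hat{\boldsymbol\delta}\|+\sqrt{V_0})$. Here $V_0$ is $W_0$ plus two terms that are nonnegative under (13). Hence $C\le C_\delta$, and ii) implies that deadline. Statement iii) is identical to the original.

## 5 Counterexamples

Both examples take $p=m$, $f_i(x)=\frac12\|x\|^2$, $A_i=aI$ with $a>0$, and $d_i=0$. Then $\ell=\mu=\kappa_{\mathbf A}=1$ and $\mathbf x^\star=0$.

*Example 1 (conditions (13) allow divergence).* Let $n=2$, $m=1$ and $\omega=0$, with all graph weights equal to $1/2$. We show that if $\rho:=\beta\eta a^2>2$ and $\alpha$ is small enough, then $\mathbf x_k$ can be unbounded. Conditions (13) permit this. They hold for $a=10$, $\beta=1/5$, $\eta=1/4$, $\gamma=3/4$ and every $\alpha\le10^{-3}$, and these values give $\rho=5$.

Start both agents at $x_0=x'_0=y_0=\delta_0=0$ and $\lambda_0=1$. The agents remain identical, so $y_k=0$. With $r_k=ax'_k+\delta_k$, each agent follows

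$$
\begin{aligned}
x'_{k+1}&=x'_k-\alpha\big(x'_k+a(r_k+\lambda_k)\big),\\
\delta_{k+1}&=\max\{\delta_k-\alpha(r_k+\lambda_k),0\},\\
\lambda_{k+1}&=(1-\rho)\lambda_k+\beta r_{k+1}-\beta\eta a\,x'_k .
\end{aligned}
$$

Suppose $\max\{|x'_k|,\delta_k\}\le\varepsilon|\lambda_k|$ for some $\varepsilon\le1$, as is true at $k=0$. Then, for a constant $M$ depending only on $a,\beta,\eta$,

$$
\max\{|x'_{k+1}|,\delta_{k+1}\}\le(\varepsilon+M\alpha)|\lambda_k|,\qquad|\lambda_{k+1}-(1-\rho)\lambda_k|\le M(\varepsilon+\alpha)|\lambda_k|.
$$

Since $\rho>2$, we can choose $\varepsilon$ and then $\alpha$ so small that

$$
(a+1)\varepsilon\le\tfrac12,\qquad M(\varepsilon+\alpha)\le\tfrac\rho2-1,\qquad\varepsilon+M\alpha\le\tfrac\rho2\varepsilon.
$$

Then $\lambda_{k+1}/\lambda_k\le-\rho/2$, and the supposition holds at $k+1$. By induction it holds for all $k$.

For odd $k$ we have $\lambda_k\le-(\rho/2)^k$ and $|r_k|\le|\lambda_k|/2$, so $\delta_{k+1}\ge\frac\alpha2(\rho/2)^k$. Finally, (4) gives $q_k=0$ for all $k$. Hence $x_k=-\delta_k/a$ is unbounded.

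*Example 2 (the accuracy bound is sharp).* Take any $n,m,\omega$ and parameters satisfying both (10) and (13). By Appendix A, problem (5) amounts to minimizing $\frac12\|\mathbf x\|^2$ subject to $a\sum_ix_i\preccurlyeq-n\omega\mathbf 1$. Its unique solution is $\hat x_i=-(\omega/a)\mathbf 1$. Theorem 1 therefore gives

$$
\lim_{k\to\infty}\|\mathbf x_k-\mathbf x^\star\|^2=nm\omega^2/a^2 .
$$

This is equality in i). It contradicts (14) exactly when $m\sqrt n\,\omega>a$.

*Remark 2:* Under (13), condition (10c) holds whenever $\beta\eta\bar\sigma_{\mathbf A}^2\le2/3$, while Example 1 diverges for values above $2$. The added hypothesis is thus within a factor of three of the best possible bound on this product. We do not classify the parameters in (13) with $1-\beta<\beta\eta\bar\sigma_{\mathbf A}^2\le2$.

## 6 Conclusion

The convergence, recovery and feasibility guarantees of DanyRA have been derived from one distance inequality and one linear recursion. Two corrections to the original statement have been shown to be necessary: a further stepsize restriction for large coupling matrices, and an accuracy bound that is quadratic in the buffer. The decaying-buffer and equality-constrained variants in [1] have not been considered here.

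## Appendix A. Proof of Proposition 1

A vector $\mathbf x$ is the first block of a feasible point of (5) if and only if

$$
\sum_iA_ix_i\preccurlyeq\sum_id_i-n\omega\mathbf 1.
$$

For necessity, sum the constraint over the agents. For sufficiency, take $\delta_i=\frac1n\sum_j(d_j-A_jx_j)$, so that $\mathbf d-\mathbf A\mathbf x-\boldsymbol\delta$ lies in the range of $\mathbf L$.

This set of vectors is closed, and it is nonempty because $A_1$ is onto. Integrating Assumption 3 along segments gives

$$
f(\mathbf x)\ge f(\mathbf x^\star)+\langle\nabla f(\mathbf x^\star),\mathbf x-\mathbf x^\star\rangle+\tfrac\mu2\|\mathbf x-\mathbf x^\star\|^2,
$$

so $f$ is coercive and (5) has a minimizer. Every minimizer of a differentiable convex function under affine equality and inequality constraints has Lagrange multipliers [12, Corollary 28.2.2 and Theorem 28.3]. Hence a KKT pair exists. For $\omega=0$ we obtain one, $(\mathbf u^\star,\boldsymbol\lambda^\star)$, whose first block is $\mathbf x^\star$.

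Now let $(\hat{\mathbf u},\hat{\boldsymbol\lambda})$ be a KKT pair for the buffer $\omega$. Put

$$
\mathbf e=(0,0,\omega\mathbf 1),\qquad\mathbf g=\nabla f(\hat{\mathbf x})-\nabla f(\mathbf x^\star)=-\mathbf A^\intercal(\hat{\boldsymbol\lambda}-\boldsymbol\lambda^\star),\qquad Q=\langle\mathbf g,\hat{\mathbf x}-\mathbf x^\star\rangle.
$$

Apply (6) to this pair with $\mathbf u=\mathbf u^\star+\mathbf e\in\Omega_\omega$, and to $(\mathbf u^\star,\boldsymbol\lambda^\star)$ with $\mathbf u=\hat{\mathbf u}-\mathbf e\in\Omega_0$. Add the two inequalities. Since $\mathbf B(\mathbf u^\star+\mathbf e-\hat{\mathbf u})=\omega\mathbf 1$, we get

$$
Q\le\omega\langle\hat{\boldsymbol\lambda}-\boldsymbol\lambda^\star,\mathbf 1\rangle\le\frac{\omega\sqrt{nm}}{\underline\sigma_{\mathbf A}}\|\mathbf g\|\le\frac{\omega\sqrt{nm}}{\underline\sigma_{\mathbf A}}\sqrt{\ell Q},
$$

using the full row rank of $\mathbf A$ and then (7). Thus $Q\le\ell nm\omega^2/\underline\sigma_{\mathbf A}^2$. Assumption 3 gives $\mu\|\hat{\mathbf x}-\mathbf x^\star\|^2\le Q$, and (8) follows. ∎

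## Appendix B. Proof of Lemma 1

Tildes denote differences from the KKT pair. Put $\mathbf g_k=\nabla f(\mathbf x'_k)-\nabla f(\hat{\mathbf x})$ and $\Delta=\mathbf u_{k+1}-\mathbf u_k=(\Delta_x,\Delta_y,\Delta_\delta)$. Then $\mathbf r_k=\mathbf B\tilde{\mathbf u}_k$ and $\mathbf s_k=\mathbf g_k+\mathbf A^\intercal\tilde{\boldsymbol\lambda}_k$.

Since $\hat{\mathbf u}\in\Omega_\omega$, the projection (3) gives

$$
\big\langle\Delta+\alpha[\nabla F(\mathbf u_k)+\mathbf B^\intercal(\boldsymbol\lambda_k+\mathbf r_k)],\ \tilde{\mathbf u}_{k+1}\big\rangle\le0.
$$

Subtract $\alpha$ times the inequality (6) at $\mathbf u=\mathbf u_{k+1}$. With $2\langle\Delta,\tilde{\mathbf u}_{k+1}\rangle=\|\tilde{\mathbf u}_{k+1}\|^2-\|\tilde{\mathbf u}_k\|^2+\|\Delta\|^2$, this yields

$$
\|\tilde{\mathbf u}_{k+1}\|^2-\|\tilde{\mathbf u}_k\|^2\le-\|\Delta\|^2-2\alpha\langle\mathbf g_k,\tilde{\mathbf x}'_{k+1}\rangle-2\alpha\langle\tilde{\boldsymbol\lambda}_k+\mathbf r_k,\mathbf r_{k+1}\rangle. \tag{15}
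$$

For the multiplier, Cauchy–Schwarz and (10c) give

$$
\beta\|\mathbf r_{k+1}-\eta\mathbf A\mathbf s_k\|^2\le\beta(1+\eta\bar\sigma_{\mathbf A}^2)\big(\|\mathbf r_{k+1}\|^2+\eta\|\mathbf s_k\|^2\big)\le\|\mathbf r_{k+1}\|^2+\eta\|\mathbf s_k\|^2.
$$

Completing the square gives $\|\mathbf s_k\|^2-2\langle\mathbf A^\intercal\tilde{\boldsymbol\lambda}_k,\mathbf s_k\rangle=\|\mathbf g_k\|^2-\|\mathbf A^\intercal\tilde{\boldsymbol\lambda}_k\|^2\le\|\mathbf g_k\|^2$. Expanding (2d) therefore yields

$$
\tfrac1\beta\big(\|\tilde{\boldsymbol\lambda}_{k+1}\|^2-\|\tilde{\boldsymbol\lambda}_k\|^2\big)\le2\langle\tilde{\boldsymbol\lambda}_k,\mathbf r_{k+1}\rangle+\|\mathbf r_{k+1}\|^2+\eta\|\mathbf g_k\|^2. \tag{16}
$$

Add $\alpha$ times (16) to (15). The terms in $\tilde{\boldsymbol\lambda}_k$ cancel, and $\mathbf r_{k+1}-\mathbf r_k=\mathbf B\Delta$, so

$$
W_{k+1}-W_k\le-\|\Delta\|^2+\alpha\|\mathbf B\Delta\|^2-\alpha\|\mathbf r_k\|^2+\alpha\big(\eta\|\mathbf g_k\|^2-2\langle\mathbf g_k,\tilde{\mathbf x}'_{k+1}\rangle\big).
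$$

Write $\tilde{\mathbf x}'_{k+1}=\tilde{\mathbf x}'_k+\Delta_x$. By (7) and (10b), the last term is at most

$$
-2\alpha^2\|\mathbf g_k\|^2-2\alpha\langle\mathbf g_k,\Delta_x\rangle\le\tfrac12\|\Delta_x\|^2.
$$

Let $D=\frac12\|\Delta_x\|^2+\|\Delta_y\|^2+\|\Delta_\delta\|^2$. By Cauchy–Schwarz,

$$
\alpha\|\mathbf B\Delta\|^2\le\alpha\big(\bar\sigma_{\mathbf A}\|\Delta_x\|+\bar\sigma_{\mathcal L}\|\Delta_y\|+\|\Delta_\delta\|\big)^2\le\theta D.
$$

Hence $W_{k+1}-W_k\le-(1-\theta)D-\alpha\|\mathbf r_k\|^2$. Since $\theta<1$ and $D\ge\frac12\|\Delta\|^2$, this proves (11). ∎

## Appendix C. Proof of Theorem 1

By Proposition 1 and Lemma 1, the sequence $(\mathbf u_k,\boldsymbol\lambda_k)$ is bounded, $\mathbf u_{k+1}-\mathbf u_k\to0$ and $\mathbf r_k\to0$. Passing to the limit in (3) along a convergent subsequence shows that its limit $(\hat{\mathbf u},\hat{\boldsymbol\lambda})$ is a KKT pair. The distance $W_k$ to this pair is nonincreasing and tends to zero along the subsequence. Hence the whole sequence converges.

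By (4), the vector $\mathbf q_k+\mathbf L\hat{\mathbf y}$ follows a linear recursion with factor $1-\gamma\in(0,1)$ and vanishing input, so it tends to zero. Therefore $\mathbf A\mathbf x_k\to\mathbf d-\hat{\boldsymbol\delta}-\mathbf L\hat{\mathbf y}=\mathbf A\hat{\mathbf x}$. Since $\mathbf x_k-\mathbf x'_k\in\operatorname{range}\mathbf A^\intercal$ for $k\ge1$,

$$
\|\mathbf x_k-\mathbf x'_k\|\le\|\mathbf A(\mathbf x_k-\mathbf x'_k)\|/\underline\sigma_{\mathbf A}\to0.
$$

Thus $\mathbf x_k\to\hat{\mathbf x}$, and (8) gives i).

Next let $S_k=\sum_i(A_ix_{i,k}+\delta_{i,k}-d_i)$. Summing (4) over the agents gives $S_{k+1}=(1-\gamma)S_k$. Since $\delta_{i,k}\succcurlyeq\omega\mathbf 1$ for $k\ge1$,

$$
\sum_i(A_ix_{i,k_0+t}-d_i)\preccurlyeq(1-\gamma)^tS_{k_0}-n\omega\mathbf 1\qquad\forall t\ge0. \tag{17}
$$

Under the hypothesis of iii), the right-hand side is nonpositive for $t\ge1$, which proves iii).

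For ii), take any KKT pair. Lemma 1 gives $\|\boldsymbol\delta_{k_0}-\hat{\boldsymbol\delta}\|^2\le W_0$, so $\|\sum_i\delta_{i,k_0}\|_\infty\le\sqrt n\|\boldsymbol\delta_{k_0}\|\le C$. Hence $S_{k_0}\preccurlyeq(C^{vio}_{k_0}+C)\mathbf 1$, and (12) makes the right-hand side of (17) nonpositive. ∎
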